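# Batched Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nanongkai, Lall, Das Sarma and Makino [12] showed that a database system can make a user's regret ratio exponentially small by asking her to compare tuples. Their system sees each answer before it writes the next question. We ask what can be achieved when the questions go out in $r$ *batches* of $m$. For a fixed number $d$ of criteria, existing arguments place the best regret ratio between $m^{-2r}$ and $m^{-r}$.

We determine the exponent for every $d$ and $r$. The optimal regret ratio is $m^{-E(d,r)+o(1)}$, where $E(d,r)$ is the value of an explicit piecewise linear program. With a single questionnaire, $\epsilon^{-\min\{d,4\}/4+o(1)}$ questions are necessary and sufficient for regret ratio $\epsilon$. Estimating the utility vector gives the optimal exponent exactly when $d\ge 2r+2$. In the long run, each batch is worth a factor of $m^{d/(d-1)}$. One truthful algorithm attains the optimal exponent for all $r$ simultaneously, and the lower bound holds even for randomized algorithms.

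**Categories and Subject Descriptors:** H.2.4 [**Database Management**]: Systems—*Query processing*

**Keywords:** Regret Minimization, Questionnaires, Rounds of Adaptivity

## 1. INTRODUCTION

A user searching a database usually has several criteria in mind but cannot say how she weighs them. The *regret ratio* [11] measures how well a system serves her. It is the fraction of her utility that she loses by choosing among the displayed tuples instead of the whole database.

Suppose Maya wants an apartment that is large, cheap and close to work. An agency that asks her nothing may have to list on the order of $\epsilon^{-(d-1)/2}$ apartments to guarantee regret ratio $\epsilon$ over $d$ criteria. An agency that can interview her, repeatedly asking which of two apartments she prefers, needs only $O(d\log(d/\epsilon))$ questions. Both facts are proved in [12]. The apartments in the questions may be made up, provided the system is *truthful*: the one she likes best among all those shown must exist.

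Now suppose the agency reaches Maya by mail. It sends a form with many questions, reads her reply, perhaps sends one more form, and then makes an offer. Her answers still inform the offer, but the questions on a form cannot depend on one another. This leads to our first question.

> How many questions must a fixed questionnaire contain to guarantee regret ratio $\epsilon$?

More generally, we would like to know the value of each further exchange.

> How small can the regret ratio be made with $r$ batches of $m$ questions?

The methods of [12] suggest two different answers. Its algorithm UtilityApprox estimates the user's weights. Doing this in batches, by refining a grid, gives regret ratio $O(m^{-r})$. Its lower bound counts the possible outcomes on a spherical database. Since $m$ comparisons divide the users into $O(m^{d-1})$ classes, this count gives $\Omega(m^{-2r})$. For $d\ge3$ and sufficiently many batches, neither answer is correct.

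### Our results

We regard $d$ as a constant. In Section 3 we define a rational number $E(d,r)$, for which we prove matching bounds.

- We give an algorithm, MassGrid, whose regret ratio after $r$ batches of $m$ questions is $O\big((\log m/m)^{E(d,r)}\big)$ for each fixed $r$. It is truthful and does not need to know $r$.
- We construct databases on which every algorithm has regret ratio at least $m^{-E(d,r)-o(1)}$. This remains true if the algorithm is randomized and finishes with a shortlist of $m^{o(1)}$ tuples.

Evaluating $E(d,r)$ answers the questions above.

- **One questionnaire.** Up to factors $\epsilon^{o(1)}$, it takes $\epsilon^{-1/2}$ questions for two criteria, $\epsilon^{-3/4}$ for three, and $\epsilon^{-1}$ for four or more.
- **Few batches.** We have $E(d,r)=r$ if and only if $d\ge 2r+2$. In this range, finding a good tuple is as hard as learning the weights. For $d\le 2r+1$ it is polynomially easier, on every database.
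- **Many batches.** We always have $\frac{rd}{d-1}-1<E(d,r)\le\frac{rd}{d-1}$. For $d\le4$,
$$E(d,r)=\frac{rd}{d-1}-\Big(\frac{d-2}{d-1}\Big)^2\big(1-d^{-r}\big).$$

**Organization:** Section 2 reviews earlier work, and Section 3 defines the problem and the exponent. The algorithm is in Section 4 and the lower bound in Section 5. Section 6 evaluates the exponent and Section 7 concludes. Deferred proofs are in Appendix A.

## 2. RELATED WORK

The regret ratio was introduced in [11], and our model is that of [12] with the questions grouped into batches. Later work has concentrated on displaying only real tuples [15, 16], on databases with many attributes [10], and on combinatorial families of tuples [6]. These papers count sequential questions. We know of no bounds for batches beyond the two derived from [12] above.

The closest model with simultaneous questions is that of Vayanos et al. [14]. They choose a set of comparisons in advance so as to minimize worst-case regret, and they solve the resulting optimization problem by mixed-binary programming. Our concern is how the optimal regret decays with the number of questions. Batched dueling bandits [2] also limit adaptivity, but they involve noisy comparisons among finitely many arms and measure cumulative regret.

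Estimating a vector from signs of linear measurements is the subject of one-bit compressed sensing. There, counting cells shows that $m$ fixed measurements leave an error of $\Omega(1/m)$ [7], and adaptive batches reduce the error geometrically [4]. Such lower bounds do not carry over to regret, because users with different weights may be content with the same tuple.

Our proofs borrow three ideas. Covering a convex body at many scales by ellipsoids adapted to its caps comes from Arya, da Fonseca and Mount [3]; see also [1]. We obtain such ellipsoids from the Hessian of a logarithmic Laplace transform, as in the entropic barrier [5], and we integrate its determinant as Klartag does [9]. Finally, our lower bound uses a random tree of boxes that no hyperplane meets often. Its analysis, by a net and concentration at each level, follows Shmerkin and Suomala [13]. What we add is the rule for distributing questions among the ellipsoids, the realization of the tree inside a database, and the program $E(d,r)$ at which the two bounds meet.

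## 3. DEFINITIONS

A database is a finite set $D\subset\mathbb R_+^d$, where $d\ge2$ and $\mathbb R_+$ denotes the positive reals. A user has an unknown utility vector $u\in\mathbb R_+^d$. Her regret ratio on a set $S$ is
$$rr_D(S,u)=1-\frac{\max_{p\in S}\langle u,p\rangle}{\max_{p\in D}\langle u,p\rangle}.$$

A *question* displays two points of $\mathbb R_+^d$. The user picks one of maximum utility, breaking ties arbitrarily. A *batch* is a set of questions chosen before any of them is answered. An algorithm knows $D$, asks $r$ batches of at most $m$ questions each, and then displays one more tuple.

As in [12], regret is measured on all displayed points. An algorithm is *truthful* if the user's favorite among them lies in $D$, and *informative* if it can report a bound on the current regret ratio. It is *$\rho$-progressive* if the regret ratio after $r$ batches is $O(\rho^r)$.

Let $R_d(r,m)$ be the smallest regret ratio that a truthful algorithm can guarantee for all $D$ and $u$. Allowing any constant number $s$ of points per question does not change our results, since the answer to such a question is determined by $\binom s2$ comparisons.

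**The exponent.** Throughout, $k=d-1$ and $a_+=\max\{a,0\}$. A *profile* is a vector $x\in\mathbb R^k$ with $x_1\le\dots\le x_k$. For two profiles $x$ and $x'$, put
$$c_j=x'_j-x_j-1,\qquad n(\lambda)=\sum_{j=1}^k\min\Big\{c_j,\ \frac{(\lambda-x_j)_+}{2}\Big\}.$$
The step $x\to x'$ is *legal* if every $c_j\ge0$ and
$$n(\lambda)\ \ge\ \min\{1,\ \lambda+1-x_1'\}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$
We define $E(d,r)$ as the minimum of $x^{(r)}_1$ over all sequences of legal steps $0=x^{(0)}\to\dots\to x^{(r)}$.

Such sequences exist (take every $c_j=1$), they satisfy $x_1^{(r)}\ge r$, and they form a closed set. Eliminating $\lambda$ by the Fourier–Motzkin method shows that this set is a finite union of rational polyhedra. Hence the minimum is attained by a rational sequence and can be computed.

The following picture explains (1); the proofs do not rely on it. Suppose a batch has about $M$ questions. The profile records that our uncertainty along the $j$th axis affects utility differences by at most $M^{-x_j}$. A hard database divides this axis into $M^{c_j}$ parts. At accuracy $M^{-\lambda}$, convexity lets only $M^{(\lambda-x_j)_+/2}$ of them be distinguished, so there are $M^{n(\lambda)}$ regions in all. If $n(\lambda)<1$, the algorithm can spend $M^{1-n(\lambda)}$ questions on every region and reach accuracy $M^{-(\lambda+1-n(\lambda))}$.

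## 4. THE MassGrid ALGORITHM

In this section, implicit constants depend only on $d$.

**Theorem 1.** *For every $M\ge2$,* MassGrid *(Algorithm 1) asks $O(M\log M)$ questions per batch. It is deterministic, truthful and informative. For every $r$, its regret ratio after $r$ batches is $O(M^{-E(d,r)})$.*

Taking $M=\Theta(m/\log m)$ gives the bound stated in the introduction. We describe the algorithm through four lemmas, which are proved in Appendix A.

As in [12], scale the attributes so that $\max_{p\in D}p[i]=1$ for each $i$. Scale $u$ so that its entries sum to one. The utility vectors then lie in a $k$-dimensional affine space, on which each tuple is an affine function. Let $B$ be the Euclidean unit ball of $\mathbb R^k$. A *state* consists of:

- affine coordinates $y\in\mathbb R^k$ in which the user's point $y^*$ lies in $B$;
- a set $F$ of affine functions, obtained from a set of tuples that includes a favorite of the user by dividing their utilities by $\sqrt k$ and subtracting a common affine function;
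- a matrix $W=\operatorname{diag}(w_1,\dots,w_k)$, with $w_1\ge\dots\ge w_k>0$, such that $\nabla f\in WB$ for all $f\in F$.

The profile of the state is given by $x_j=-\log_Mw_j$. We call $f\in F$ *best at $y$* if it maximizes $f(y)$ over $F$.

**Lemma 2.** *There is an initial state with profile $0$. In any state, a tuple that is best at $y=0$ has regret ratio at most $2d^{3/2}w_1$. For any nonconstant affine function $g$, one question establishes either $g(y^*)\ge0$ or $g(y^*)\le0$, using points that are worse than every tuple of $D$.*

**Measuring where questions are needed.** Fix an accuracy $\delta>0$ and let $\mathcal K$ be the convex hull of $F$. Draw $f\in\mathcal K$ with density proportional to $e^{f(y)/\delta}$, relative to Lebesgue measure on the affine hull of $\mathcal K$ (a point mass if $|F|=1$). Define
$$A_\delta=\operatorname{diag}\big(\max\{1,w_j/\delta\}\big),\qquad H_\delta(y)=A_\delta+\delta^{-2}\operatorname{Cov}(\nabla f),\qquad \mu_\delta(y)=\frac{\sqrt{\det H_\delta(y)}}{\det A_\delta}.$$
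Write $\|h\|_{\delta,y}=(h^{\top}H_\delta(y)h)^{1/2}$. A small ball in this norm is a group of users who agree on what is good, up to $O(\delta)$. We call $\mu_\delta(y)$ its *mass*. Informally, the mass is the share of all possible slopes that these users may find attractive.

**Lemma 3.** *There are constants $\zeta\in(0,1]$ and $C$ with the following properties.*

*(a) If $\|z-y\|_{\delta,y}\le\zeta$, then $C^{-1}H_\delta(y)\preceq H_\delta(z)\preceq CH_\delta(y)$. If moreover $f$ is best at $y$ and $g$ is best at $z$, then $\nabla g-\nabla f\in C\delta H_\delta(y)^{1/2}B$.*

*(b) For all $y$, we have $\mu_\delta(y)\le C\mu_{\delta/2}(y)$.*

At every accuracy, the users can be covered by groups of bounded total mass.

**Lemma 4.** *There is a finite set $Y_\delta\subset B$ with $\sum_{z\in Y_\delta}\mu_\delta(z)=O(1)$ such that every $y\in B$ satisfies $\|y-z\|_{\delta,z}\le\zeta/2$ for some $z\in Y_\delta$.*

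The algorithm lays a grid over each group, with a number of cuts proportional to its mass. It does so at $O(\log M)$ accuracies at once. The constants $C_0,C_1,C_2$ are fixed in the proof of Lemma 5.

---

**Algorithm 1** MassGrid$(D,M)$

1. Start in the state of Lemma 2. Let $q=C_2M$ and $J=\lceil2\log_2M\rceil$.
2. Let $\delta_i=2^{-i}w_1$ for $0\le i\le J$. Ask the batch built by CreateQuestions.
3. Choose $y_0\in B$ consistent with the answers, and $f_0\in F$ best at $y_0$. Put $H_i=H_{\delta_i}(y_0)$ and $\mu_i=\mu_{\delta_i}(y_0)$.
4. Let $i^*\le J$ be the largest index such that $\mu_0,\dots,\mu_{i^*}$ are all at least $C_1/q$.
5. Form the convex bodies
$$V=\bigcap_{i\le i^*}\frac{C_0}{q\mu_i}H_i^{-1/2}B,\qquad V^*=2WB\cap\bigcap_{i\le i^*}C_0\delta_iH_i^{1/2}B.$$
6. Choose matrices $T,P$ with $V\subseteq TB\subseteq\sqrt k\,V$ and $V^*\subseteq PB\subseteq\sqrt k\,V^*$.
7. Keep the functions $f-f_0$ with $\nabla f-\nabla f_0\in PB$, and substitute $y=y_0+Ty'$. Rotate the coordinates $y'$ so that the ellipsoid $T^\top PB$ becomes $W'B$, with $W'$ diagonal and sorted. This is the new state.
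8. If the user stops, display a tuple that is best at $y'=0$. Otherwise go to Line 2.

**Algorithm 2** CreateQuestions

1. Consider every $i\le J$ and every $z\in Y_{\delta_i}$ with $\mu_{\delta_i}(z)\ge1/q$.
2. Divide $[-1,1]$ into $\lceil q\mu_{\delta_i}(z)\rceil$ equal intervals.
3. Using Lemma 2, compare each coordinate of $H_{\delta_i}(z)^{1/2}(y^*-z)$ with each endpoint of these intervals.

---

Line 6 uses John's theorem [8]: for every origin-symmetric convex body $V\subset\mathbb R^k$, some origin-centered ellipsoid lies between $V$ and $\sqrt k\,V$. Let $\sigma_j$ denote the $j$th largest singular value.

**Lemma 5.** *For suitable constants $C_0,C_1,C_2$, the index $i^*$ exists and Line 7 produces a state. For all $i\le i^*$ and all $j$,*
$$w_j'\le\frac{w_j}{M},\qquad w_j'\le\frac{\delta_i\,\sigma_j(H_i)^{1/2}}{M},\qquad w_1'\le\frac{\delta_i}{2M\mu_i}.\tag{2}$$
*If $i^*<J$, then $\mu_{i^*}\le1/M$.*

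We can now prove the theorem.

PROOF OF THEOREM 1. **Batch size:** A point $z$ of mass $\mu\ge1/q$ contributes at most $k(q\mu+2)\le3kq\mu$ questions. By Lemma 4, each of the $J+1$ accuracies contributes $O(M)$ questions.

**Truthfulness and informativeness:** By Lemma 2, the final tuple beats every made-up point, and $2d^{3/2}w_1$ is a known bound on its regret ratio.

**Regret guarantee:** We show that each batch changes the profile by a legal step $x\to x'$. It then follows that $w_1\le M^{-E(d,r)}$ after $r$ batches.

The first inequality in (2) says that $c_j\ge0$. Let $\lambda_i=-\log_M\delta_i$. We claim that
$$\mu_i\ge M^{-n(\lambda_i)}\qquad\text{for }i\le i^*.\tag{3}$$
Write $a_j=\max\{1,w_j/\delta_i\}$, so that $\mu_i=\prod_j\sigma_j(H_i)^{1/2}/a_j$. Since $H_i\succeq A_{\delta_i}$, we have $\sigma_j(H_i)\ge a_j$. The $j$th factor is therefore at least
$$a_j^{-1/2}=M^{-(\lambda_i-x_j)_+/2}.$$
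It is also at least $M^{-c_j}$. This is clear if $a_j=1$. Otherwise the second inequality in (2) bounds the factor below by $Mw_j'/w_j=M^{-c_j}$. This proves (3).

Combining (3) with the third inequality in (2) gives
$$n(\lambda_i)\ge\lambda_i+\log_M2+1-x_1'\qquad\text{for }i\le i^*.\tag{4}$$
The function $n$ is nondecreasing and $\lambda_{i+1}=\lambda_i+\log_M2$. Hence (4) yields (1) for $\lambda_0\le\lambda\le\lambda_{i^*}$. For $\lambda<\lambda_0=x_1$, the right side of (1) is negative.

It remains to show that $n(\lambda_{i^*})\ge1$, which gives (1) for all larger $\lambda$. If $i^*<J$, this follows from (3) and $\mu_{i^*}\le1/M$. If $i^*=J$ and $x_1'\le\lambda_J$, it follows from (4). Otherwise $x_1'>\lambda_J\ge x_1+2$. Then $c_1\ge1$, and the first term of $n(\lambda_J)$ is already at least $1$. □

## 5. LOWER BOUNDS

Every run of MassGrid traces a legal sequence. Conversely, every rational legal sequence can be turned into a hard database.

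**Theorem 6.** *Fix $d\ge2$, $r\ge1$ and $\theta>0$. For all $m,\ell\ge1$ there is a database of $O(\ell m^{r+\theta})$ tuples with the following property. Let a possibly randomized algorithm ask $r$ batches of $m$ questions and then display $\ell$ tuples. Then some user has expected regret ratio*
$$\Omega\big(m^{-E(d,r)-\theta}/\ell^2\big)$$
*on the set of all displayed tuples that belong to the database. The constants depend only on $d,r,\theta$.*

The construction hides $M$ copies of a smaller hard database in $M$ small cubes of users. The cubes are placed so that substantially fewer than $M$ questions leave most of them uncut. Such a batch may reveal which cube contains the user, but it usually reveals nothing about her position inside it.

Call a finite set $F$ of affine functions *$x$-bounded* if $|f(y)|\le\sum_jM^{-x_j}(1+|y_j|)$ for all $f\in F$ and $y\in\mathbb R^k$.

**Lemma 7.** *Let $x\to x'$ be a legal step, and let $\lambda^*$ be the least solution of $n(\lambda)=1$. Suppose that all $x_j$, all $c_j$ and $\lambda^*$ are integer multiples of $\eta>0$. Let $M=b^{2/\eta}$ for an integer $b\ge2$. Then there are $M$ disjoint cubes $Q_v=y_v+[-\tau,\tau]^k\subseteq[-1,1]^k$, affine functions $g_v$, and a constant $\gamma>0$ with the following properties.*

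*(a) Every hyperplane meets $O(M^{k\eta/2}\log M)$ of the cubes.*

*(b) If $F'$ is $x'$-bounded, then the union of the copies*
$$F_v=\big\{\,y\mapsto g_v(y)+\gamma f\big((y-y_v)/\tau\big)\ :\ f\in F'\,\big\}$$
*is $x$-bounded. On $Q_v$, every member of $F_v$ is strictly larger than every member of every other copy.*

*Neither $\gamma$ nor the implicit constant depends on $b$ or $F'$.*

Both statements are proved in Appendix A. Together, Theorems 1 and 6 give our main result.

**Corollary 8.** *For all fixed $d\ge2$ and $r\ge1$, we have $R_d(r,m)=m^{-E(d,r)+o(1)}$ as $m\to\infty$.*

## 6. EVALUATION OF THE EXPONENT

The next theorem, also proved in Appendix A, solves the program in the main cases.

**Theorem 9.** *Let $d\ge2$ and $r\ge1$.*

*(a) $\frac{rd}{d-1}-\frac{d-2}{d-1}\le E(d,r)\le\frac{rd}{d-1}$.*

*(b) If $d\le4$, then $E(d,r)=\frac{rd}{d-1}-\big(\frac{d-2}{d-1}\big)^2(1-d^{-r})$.*

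*(c) $E(d,r)\ge r$, with equality if and only if $d\ge2r+2$.*

*In particular, $E(d,1)=\max\{1,4/d\}$.*

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $d=2$ | $2$ | $4$ | $6$ |
| $d=3$ | $4/3$ | $25/9$ | $115/27$ |
| $d=4$ | $1$ | $9/4$ | $57/16$ |
| $d\ge8$ | $1$ | $2$ | $3$ |

**Table 1:** Values of $E(d,r)$. Regret ratio $\epsilon$ takes $\epsilon^{-1/E(d,r)+o(1)}$ questions.

For Maya's three criteria, one form needs about $\epsilon^{-3/4}$ questions and two forms need about $\epsilon^{-9/25}$. By part (a) and Theorem 1, MassGrid is $\rho$-progressive with $\rho=M^{-d/(d-1)}$.

## 7. CONCLUSIONS

We have found the exponent of the trade-off between batches, questions and regret ratio for every fixed number of criteria and batches. Learning the user's weights gives the best exponent for up to $(d-2)/2$ batches. Beyond that point, questions fitted to the database do polynomially better.

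Several matters remain open. Our bounds differ by a factor $m^{o(1)}$, and their constants grow quickly with $d$. We have counted questions only, and we make no claim about running time or practical performance. Like UtilityApprox, our algorithm uses made-up tuples and exact answers. The lower bound still applies if only real tuples may be shown, but we do not know the exponent in that setting.

## APPENDIX

## A. OMITTED PROOFS

### A.1 The algorithm

PROOF OF LEMMA 2. Take $y=(u[1],\dots,u[k])\in B$. The utility of a tuple $p$ has slope $(p[j]-p[d])_{j\le k}\in\sqrt k\,B$. This gives a state in which $W$ is the identity.

In any state, if $f_0$ is best at $0$, then every $f\in F$ satisfies
$$f(y^*)-f_0(y^*)\le\langle\nabla f-\nabla f_0,y^*\rangle\le2w_1.$$
The loss in utility is thus at most $2\sqrt k\,w_1$, while the best utility is at least $\max_iu[i]\ge1/d$.

Finally, $g$ is a positive multiple of $\langle\nu,u\rangle$ for some $\nu$ with $\|\nu\|_\infty\le1/2$. Display $\beta(\mathbf 1+\nu)$ and $\beta\mathbf 1$, where $\mathbf 1$ is the all-ones vector. For small $\beta>0$, both points are smaller in every coordinate than every tuple of $D$. □

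PROOF OF LEMMA 3. For $f\in\mathcal K$, let $\Delta_y(f)=\max_{g\in F}g(y)-f(y)$. Put
$$\mathcal K_t(y)=\{f\in\mathcal K:\Delta_y(f)\le t\delta\},\qquad \omega_y(h)=\max_{f,g\in\mathcal K_1(y)}\langle\nabla f-\nabla g,h\rangle.$$
Let $f^*$ be best at $y$. By convexity,
$$\mathcal K_t(y)\subseteq f^*+t\,(\mathcal K_1(y)-f^*)\qquad\text{for }t\ge1.\tag{5}$$
We first show that
$$\|h\|_{\delta,y}^2=\Theta\big(h^\top A_\delta h+\omega_y(h)^2/\delta^2\big).\tag{6}$$
Since $\dim\mathcal K\le d$, (5) bounds the measure of $\mathcal K_t(y)$ by $t^d|\mathcal K_1(y)|$. So $\int_{\mathcal K}e^{-\Delta_y/\delta}$ lies between $e^{-1}|\mathcal K_1(y)|$ and $\sum_{t=1}^\infty e^{1-t}t^d|\mathcal K_1(y)|$. Using (5) again,
$$\mathbb E\,\langle\nabla f-\nabla f^*,h\rangle^2\le\sum_{t=1}^\infty e^{2-t}t^{d+2}\,\omega_y(h)^2=O(\omega_y(h)^2).$$
For the reverse bound, shrink $\mathcal K_1(y)$ by a factor of $4$ toward a maximizer of $\langle\nabla f,h\rangle$, and likewise toward a minimizer. Each of the two resulting sets has probability $\Omega(1)$. The values of $\langle\nabla f,h\rangle$ on them are at least $\omega_y(h)/2$ apart. Hence the variance is $\Omega(\omega_y(h)^2)$, and (6) follows.

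(a) By (6), we can choose $\zeta$ so that the hypothesis implies $\omega_y(z-y)\le\delta/4$. By (5), every $f\in\mathcal K$ then satisfies
$$\big|f^*(z)-f(z)-\Delta_y(f)\big|=\big|\langle\nabla f-\nabla f^*,z-y\rangle\big|\le\tfrac14\max\{\delta,\Delta_y(f)\}.$$
In particular, $0\le\Delta_z(f^*)\le\delta/4$. Since $\Delta_z(f)=\Delta_z(f^*)+f^*(z)-f(z)$, we obtain
$$\mathcal K_1(y)\subseteq\mathcal K_2(z),\qquad\mathcal K_1(z)\subseteq\mathcal K_2(y),\qquad\mathcal K_0(z)\subseteq\mathcal K_1(y).$$
By the first two inclusions and (5), $\omega_y$ and $\omega_z$ agree within a factor of $2$. So (6) compares $H_\delta(y)$ with $H_\delta(z)$. By the third inclusion, any $g$ that is best at $z$ satisfies $\langle\nabla g-\nabla f^*,h\rangle\le\omega_y(h)\le C\delta\|h\|_{\delta,y}$ for all $h$. This is the stated membership.

(b) By (5), halving $\delta$ reduces $\omega_y(h)$ by a factor of at most $2$. Also $A_\delta\preceq A_{\delta/2}\preceq2A_\delta$. Thus (6) gives $H_\delta(y)\preceq O(1)\,H_{\delta/2}(y)$, and (b) follows by taking determinants. □

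PROOF OF LEMMA 4. The matrix $H_\delta$ is the Hessian of the strictly convex function
$$\Phi(y)=\tfrac12y^\top A_\delta y+\log\int_{\mathcal K}e^{f(y)/\delta}\,df.$$
Its gradient $A_\delta y+\mathbb E[\nabla f]/\delta$ is injective. It maps $2B$ into $3A_\delta B$, because $\delta^{-1}WB\subseteq A_\delta B$. Changing variables gives
$$\int_{2B}\det H_\delta(y)\,dy=O(\det A_\delta).$$

Fix a small constant $\zeta'\le\zeta$. For $z\in B$, let $\mathcal E_z=\{y:\|y-z\|_{\delta,z}\le\zeta'\}$. This ellipsoid lies in $2B$, since all eigenvalues of $H_\delta(z)$ are at least $1$. By Lemma 3(a), the integral of $\det H_\delta$ over $\mathcal E_z$ is $\Omega(\sqrt{\det H_\delta(z)})$. Any disjoint family of these ellipsoids therefore satisfies
$$\sum_z\sqrt{\det H_\delta(z)}=O(\det A_\delta).$$
Each term is at least $1$, so there is a finite maximal disjoint family. Let $Y_\delta$ be its set of centers. Its total mass is $O(1)$.

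For $y\in B$, the ellipsoid $\mathcal E_y$ meets $\mathcal E_z$ for some $z\in Y_\delta$. Applying Lemma 3(a) at a common point shows that $H_\delta(y)$ and $H_\delta(z)$ agree within a constant factor. Hence $\|y-z\|_{\delta,z}=O(\zeta')$, which is at most $\zeta/2$ for small $\zeta'$. □

PROOF OF LEMMA 5. We choose $C_0\ge1$, then $C_1$, then $C_2$, each sufficiently large. Since $A_{\delta_0}$ is the identity, $\mu_0\ge1\ge C_1/q$. So $i^*$ exists.

Let $i\le i^*$, and take $z\in Y_{\delta_i}$ with $\|y_0-z\|_{\delta_i,z}\le\zeta/2$. By Lemma 3(a), $\mu_{\delta_i}(z)=\Theta(\mu_i)$. For large $C_1$ this is at least $1/q$, so $z$ received a grid.

Each coordinate of $H_{\delta_i}(z)^{1/2}(y_0-z)$ lies in $[-\frac12,\frac12]$. As $y_0$ is consistent with the answers, the answer for this coordinate was "$\ge$" at $-1$ and "$\le$" at $1$. Some two consecutive endpoints therefore enclose the coordinate for both $y_0$ and $y^*$. This gives $\|y^*-y_0\|_{\delta_i,z}\le2\sqrt k/(q\mu_{\delta_i}(z))$, and hence
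$$\|y^*-y_0\|_{\delta_i,y_0}\le\frac{C_0}{q\mu_i}\le\frac{C_0}{C_1}\le\zeta.$$
Thus $y^*-y_0\in V$. By Lemma 3(a), the user's favorite $f$ satisfies $\nabla f-\nabla f_0\in V^*$. So Line 7 keeps $f$ and places the user in the new unit ball. The new slopes lie in $T^\top PB$, so we obtain a state with $w_j'=\sigma_j(T^\top P)$.

By Lines 5 and 6, for $i\le i^*$,
$$\|H_i^{1/2}T\|\le\frac{\sqrt k\,C_0}{q\mu_i},\qquad\|H_i^{-1/2}P\|\le\sqrt k\,C_0\delta_i.$$
Multiplying gives $w_1'\le kC_0^2\delta_i/(q\mu_i)$. Taking $i=0$ in the first bound gives $\|T\|\le\sqrt k\,C_0/q$. Therefore
$$w_j'\le\|T\|\,\sigma_j(P)\le\frac{kC_0}{q}\min\big\{2w_j,\ C_0\delta_i\,\sigma_j(H_i)^{1/2}\big\}.$$
These bounds imply (2) once $C_2\ge2kC_0^2$. If $i^*<J$, Lemma 3(b) gives $\mu_{i^*}\le C\mu_{i^*+1}<CC_1/q$. This is at most $1/M$ once $C_2\ge CC_1$. □

### A.2 The lower bound

PROOF OF LEMMA 7. Constants here may depend on $x$, $x'$ and $\eta$. Let $\lambda_t=x_1+t\eta$ for $0\le t\le L$, where $\lambda_L=\lambda^*$. By (1), $\lambda^*\le x_1'$. Define
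$$a_j(t)=\min\{c_j,(\lambda_t-x_j)_+/2\},\qquad N_t=M^{n(\lambda_t)},$$
$$s_j(t)=M^{-x_j-a_j(t)},\qquad h_j(t)=8^{-t}M^{a_j(t)-(\lambda_t-x_j)_+}.$$
For $t\ge1$, let $b_j(t)=M^{a_j(t)-a_j(t-1)}$. By the choice of $\eta$, this is either $1$ or $b$. In the latter case we call $j$ *active* at level $t$.

We have $N_0=1$, $N_L=M$ and $N_t=N_{t-1}\prod_jb_j(t)$. The definitions also give
$$s_j(t-1)=b_j(t)s_j(t),\qquad 8b_j(t)h_j(t)\le h_j(t-1),\qquad s_j(t)h_j(t)\le\kappa_t:=8^{-t}M^{-\lambda_t},\tag{7}$$
with equality in the last relation when $j$ is active. Legality supplies one more inequality:
$$h_j(t)\ge8^{-t}/N_t.\tag{8}$$
To prove (8), we need $(\lambda_t-x_j)_+-a_j(t)\le n(\lambda_t)$. If $a_j(t)=(\lambda_t-x_j)_+/2$, the left side is $a_j(t)$, which is a term of $n(\lambda_t)$. Otherwise it equals $\lambda_t+1-x_j'\le\lambda_t+1-x_1'$. This is at most $n(\lambda_t)$ by (1), since $\lambda_t\le x_1'$.

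**Placing the cubes.** Write $[h]=\prod_j[-h_j,h_j]$. We build a random tree whose root has center $0$. A node $v$ at level $t-1$ has one child for each $z\in\prod_j\{0,\dots,b_j(t)-1\}$. The center of this child is
$$y_v+\big(h_j(t)(8z_j+\xi_j)\big)_{j\le k},$$
where $\xi$ is uniform in $[-1,1]^k$, independently for each child.

A node $v$ at level $t$ has an *outer box* $y_v+[h(t)]$ and an *inner box* $y_v+[e(t)]$. Here $e_j(t)=8b_j(t+1)h_j(t+1)$ for $t<L$, and $e_j(L)=\tau:=8^{-L}/M$. By (7) and (8), the inner box lies in the outer box. The outer boxes of the children are disjoint and lie in the inner box of the parent. The outer box of the root is $[-1,1]^k$. The cubes $Q_v$ are the inner boxes of the $M$ leaves.

**Proof of (a).** Fix $\nu$ with $\|\nu\|_1=1$ and $\alpha\in[-1,1]$. Let $\omega_t=\sum_j|\nu_j|e_j(t)\ge\tau$. Call a node $v$ at level $t$ *near* if $|\langle\nu,y_v\rangle-\alpha|\le\omega_t+\tau$, and let $X_t$ count these nodes. The inner boxes are nested, so the parent of a near node is near.

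Condition on the levels up to $t$, and consider a node at level $t$. The centers of its children are independent and uniform in disjoint parts of its inner box. Each part has relative volume $8^{-k}N_t/N_{t+1}$. A near child has its center in the slab $|\langle\nu,y\rangle-\alpha|\le2\omega_{t+1}$. Integrating along an axis with $|\nu_j|e_j(t)\ge\omega_t/k$ shows that this slab has relative volume at most $2k\omega_{t+1}/\omega_t$. So $X_{t+1}$ is a sum of independent indicators with mean
$$O\Big(\frac{N_{t+1}\omega_{t+1}}{N_t\omega_t}X_t\Big).$$

Any such sum $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and so $\Pr[X>2\mathbb EX+a]\le e^{-a}$. Take a net of $M^{O(1)}$ pairs $(\nu,\alpha)$ that approximates each $\nu$ (in the $\ell_1$ norm) and each $\alpha$ within $\tau/2$. By a union bound, there is a tree in which
$$X_{t+1}=O\Big(\frac{N_{t+1}\omega_{t+1}}{N_t\omega_t}X_t+\log M\Big)$$
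for all $t$ and all pairs in the net. Fix this tree.

We have $N_L\omega_L=8^{-L}$. For $t<L$, (8) gives $N_t\omega_t\ge8^{-L}N_t/N_{t+1}\ge8^{-L}b^{-k}$. Since $L$ is a constant, unrolling the recurrence yields
$$X_L=O\Big(\log M\sum_{t\le L}\frac{N_L\omega_L}{N_t\omega_t}\Big)=O(b^k\log M).$$
If a hyperplane meets $Q_v$, then $v$ is near for the pair in the net that approximates it. As $b^k=M^{k\eta/2}$, this proves (a).

**Proof of (b).** Working upward, we give each node $v$ at level $t$ a family of affine functions satisfying
$$|f(y)|\le\sum_js_j(t)\big(h_j(t)+|y_j-y_{v,j}|\big)\qquad\text{for all }y.\tag{9}$$
At the root, (9) says that the family is $x$-bounded.

A leaf $v$ receives the functions $8^{-L}f((y-y_v)/\tau)$ for $f\in F'$. Since $8^{-L}=M\tau$, these are bounded in absolute value by $\sum_jM^{-x_j-c_j}(\tau+|y_j-y_{v,j}|)$. This implies (9).

Now let $v$ be at level $t-1$. Put $Z_j=(y_j-y_{v,j})/h_j(t)$ and $\Lambda=4k+5$. For the child with index $z$, define
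$$\varphi_z(y)=\Lambda\kappa_t\sum_j\big(z_jZ_j-4z_j^2\big).$$
The family of $v$ consists of all functions $(\varphi_z+f)/(\Lambda+1)$, where $z$ is a child and $f$ is in the family of that child.

Let $G(y)$ be the right side of (9) for $v$. The child's outer box lies in that of $v$, and $s_j(t)\le s_j(t-1)$, so $|f|\le G$. Only active indices contribute to $\varphi_z$, so (7) gives
$$|\varphi_z(y)|\le\Lambda\sum_{j\text{ active}}b\,s_j(t)\big(|y_j-y_{v,j}|+4b\,h_j(t)\big)\le\Lambda G(y).$$
Thus (9) holds for $v$.

On the outer box of child $z$ we have $|Z_j-8z_j|\le2$. There, for any other child $z'$,
$$\varphi_z-\varphi_{z'}=\Lambda\kappa_t\sum_j\Big((z_j-z_j')(Z_j-8z_j)+4(z_j-z_j')^2\Big)\ge2\Lambda\kappa_t\|z-z'\|_1.$$
Let $f$ and $f'$ belong to the families of $z$ and $z'$. On the same box, (7) and (9) give $|f|\le4k\kappa_t$ and $|f'|\le(4k+8\|z-z'\|_1)\kappa_t$. Since $2\Lambda>8k+8$, it follows that $\varphi_z+f>\varphi_{z'}+f'$ on this box.

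The operations at higher levels preserve this inequality. Applying it at the lowest common ancestor of two leaves proves the domination claim. The functions at the root have the stated form, with $\gamma=(8(\Lambda+1))^{-L}$. □

PROOF OF THEOREM 6. Write $E=E(d,r)$, and fix a rational legal sequence $0=x^{(0)}\to\dots\to x^{(r)}$ with $x_1^{(r)}=E$. Choose $\eta$ that meets the hypothesis of Lemma 7 for all $r$ steps and satisfies $k\eta<\min\{1,\theta/E\}$. Let $b$ be the least integer that exceeds a large constant and satisfies $M=b^{2/\eta}\ge m^{1+k\eta}$. Then $M=O(m^{1+k\eta})$.

**The database.** Start with the $x^{(r)}$-bounded family
$$\Big\{M^{-E}\big(ay_1-a^2/2\big)\ :\ a\in\big\{\tfrac1{2\ell},\tfrac2{2\ell},\dots,1\big\}\Big\}.$$
At the point $(a,0,\dots,0)$, the function indexed by $a$ beats each of the others by at least $M^{-E}/(8\ell^2)$.

Apply Lemma 7 to the $r$ steps in reverse order. This produces a $0$-bounded family $F$ of $2\ell M^r$ functions. Each sequence $(v_1,\dots,v_t)$ specifies a cube and a copy, nested in those specified by $(v_1,\dots,v_{t-1})$.

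To turn functions into tuples, let
$$u(y)=\frac1d\Big(1+\frac{y_1}d,\ \dots,\ 1+\frac{y_k}d,\ 1-\frac1d\sum_jy_j\Big).$$
This vector is positive for $y\in[-1,1]^k$. The $i$th unit vector equals $u(y^{(i)})$ for a point with $\|y^{(i)}\|_\infty\le d^2$, and so $|f(y^{(i)})|\le d^3$ for $f\in F$. Let $D$ consist of the tuples $p_f$ with $p_f[i]=2+f(y^{(i)})/d^3\in[1,3]$. Then $\langle u(y),p_f\rangle=2+f(y)/d^3$. A loss of $\Delta$ in the value of $f$ therefore gives regret ratio at least $\Delta/(3d^3)$.

**The user.** Choose $v_1,\dots,v_r$ and $a$ independently and uniformly. Place the user at the point $(a,0,\dots,0)$ in the coordinates of the innermost cube. It suffices to bound the expected regret ratio of each deterministic algorithm under this distribution.

Each question either has the same answer for all users or is decided by the side of a hyperplane on which $y$ lies. (If the two points are identical, the user picks the first.) We define *clean* sequences inductively, so that all users in the cube of a clean sequence of length $t$ answer the first $t$ batches alike.

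The empty sequence is clean. If $(v_1,\dots,v_{t-1})$ is clean, then all users in its cube receive the same $t$th batch. Call $(v_1,\dots,v_t)$ clean if no hyperplane of this batch meets its cube and no point of this batch is a tuple of its copy. By Lemma 7(a), the fraction of choices of $v_t$ that fail is
$$O\big(mM^{k\eta/2-1}\log M\big)=O\big(M^{k\eta/2-k\eta/(1+k\eta)}\log M\big).$$
Since $k\eta<1$ and $b$ is large, this is at most $1/(4r)$. The full sequence is therefore clean with probability at least $3/4$.

Given a clean full sequence, the last $\ell$ tuples do not depend on $a$, and no earlier tuple belongs to the innermost copy. With probability at least $1/2$, the tuple indexed by $a$ in this copy is never displayed. Every other member of the copy loses $\Omega(M^{-E}/\ell^2)$. By Lemma 7(b), every tuple outside the copy loses more. Finally, $M^{-E}=\Omega(m^{-E-\theta})$, and $M^r=O(m^{r+\theta})$ because $r\le E$. □

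### A.3 The exponent

PROOF OF THEOREM 9. (a) For the upper bound, take every $c_j=1/k$ in every step. Condition (1) becomes
$$\min\{1,\ k(\lambda-x_1)_+/2\}\ge\min\{1,\ \lambda-x_1-1/k\}.$$
This is clear for $k\ge2$. For $k=1$ it holds because $a/2\ge a-1$ when $a\le2$. Each step adds $1+1/k=d/(d-1)$ to $x_1$.

For the lower bound, let $\tilde x_j=\min\{x_j,x_1+1\}$ and $S(x)=\sum_j\tilde x_j$. Consider a legal step and put $\lambda=x_1'$, so that $\tilde x_j\le\lambda$ for all $j$. Let $n_j$ be the $j$th term of $n(\lambda)$. Then $n_j\le c_j$ and $n_j\le(\lambda-\tilde x_j)/2$. Hence
$$\tilde x_j'=\min\{x_j+1+c_j,\ \lambda+1\}\ge\tilde x_j+1+n_j.$$
By (1), $\sum_jn_j\ge1$. So each step increases $S$ by at least $d$, and $S(x^{(t)})\ge td$. Since $S(x)\le kx_1+k-1$, the lower bound follows.

(b) In the same notation,
$$1\le c_1+\sum_{j\ge2}\frac{x_1'-\tilde x_j}2,\qquad\text{that is,}\qquad d\,x_1'\ge4+x_1+S(x).$$
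Define $E_0=0$ and $E_t=t-1+(4+E_{t-1})/d$. By induction, $x_1^{(t)}\ge E_t$. The formula in (b) is the solution of this recurrence.

It remains to attain $E_r$. For $d=2$ this follows from (a). For $d\in\{3,4\}$, take $x^{(t)}=(E_t,G_t,\dots,G_t)$, where $E_t+(k-1)G_t=td$. This is a profile because $E_t\le td/k$.

The increments $\Delta_t=E_t-E_{t-1}$ satisfy $\Delta_1=4/d$ and $\Delta_t=1+\Delta_{t-1}/d$, so they lie in $[1,2]$. In step $t$ we thus have $c_1\in[0,1]$. For $j\ge2$, the recurrence gives
$$c_j=\frac{1-c_1}{k-1}=\frac{E_t-G_{t-1}}2\ge0.$$
Also $E_{t-1}+2c_1\le E_t$. Therefore $n(E_t)=\sum_jc_j=1$, which gives (1) for $\lambda\ge E_t$. On $[E_{t-1}+2c_1,E_t]$, the slope of $n$ is at most $(k-1)/2\le1$, so $n(\lambda)\ge\lambda+1-E_t$. For smaller $\lambda$, the first term of $n$ alone is
$$(\lambda-E_{t-1})_+/2\ge\lambda-E_{t-1}-c_1=\lambda+1-E_t.$$
So every step is legal.

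(c) Each step increases $x_1$ by at least $1$, so $E(d,r)\ge r$.

Suppose $k\ge2r+1$. In each step, set $c_j=1/2$ for the last two indices with $x_j=x_1$, and set $c_j=0$ otherwise. After $t$ steps, $k-2t\ge1$ entries equal $t$ and the rest equal $t+1/2$. In each step $x_1'=x_1+1$ and $n(\lambda)=\min\{1,(\lambda-x_1)_+\}$. So the steps are legal and $E(d,r)=r$.

Conversely, suppose a legal sequence has $x_1^{(r)}=r$. Then $c_1=0$ in every step. For $\lambda$ slightly above $x_1$, condition (1) reads $n(\lambda)\ge\lambda-x_1$. This requires at least two indices with $x_j=x_1$ and $c_j>0$. These indices have $x_j'>x_1'$, as do all indices with $x_j>x_1$. The number of minimal entries therefore falls by at least two in each step. At least one remains at the end, so $k\ge2r+1$, that is, $d\ge2r+2$. □
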